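\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Common Trends, Unlabelled Cross-Sections, and the Shape of Warming: Identification and Recovery in Distributional Cointegration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of local temperature anomalies records which values occur but not where they occur. We determine what a time series of such distributions reveals about the common stochastic trends that drive the individual locations. The number of trends, their paths, and the distribution of local loadings are all unknown. We show that the number of trends can always be estimated consistently. The paths can be recovered, up to a linear transformation, if and only if the loading distribution has no mirror symmetry and satisfies a rank condition on its moment polynomials. One estimator succeeds in every recoverable case, and no estimator succeeds in any other. The rank condition is automatic for finite populations and can be dropped when there are at most three trends. For generic loadings the trends are recovered with bounded mean squared error, an order that cannot be improved by observing the full panel. Every loading distribution is identified up to an orthogonal transformation when there are at most three trends, and this fails in each higher dimension. Linear functional models do not capture this information: in a Gaussian example with any number of recoverable trends, the centered log-ratio process converges to zero.
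\end{abstract}

\section{Introduction}

Time series of cross-sectional distributions are usually analyzed by mapping each distribution into a Hilbert space and looking for unit roots in the resulting curves. The distributions, however, are aggregates. If each location responds to a few common stochastic trends with its own sensitivities, then persistent changes in the mean, dispersion, and shape of the temperature distribution are all traces of those trends. We ask what can be learned about the trends when only the distributions are observed: how many there are, whether an observed forcing vector accounts for them, what paths they followed, and how the sensitivities are distributed.

The functional time-series literature defines trends in the space of curves. Chang, Kim and Park (2016), Beare, Seo and Seo (2017), and Nielsen, Seo and Seong (2023) develop representation theory and inference for a finite-dimensional nonstationary subspace. Chang et al.\ (2020) apply this approach to temperature anomalies. Nam and Seo (2026), the starting point of this paper, test whether anthropogenic forcing spans the trends of the centered log-ratio (CLR) transform of the anomaly density. They find forcing-specific changes in dispersion and connect them informally with uneven spatial incidence. Linear representations are known to be restrictive. Untransformed densities cannot carry a stochastic trend (Beare, 2017), and quantile functions can carry one only in location (Seo, 2026).

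Heterogeneity across locations explains why the shape of a distribution can trend at all. Rhines and Huybers (2013) observe that unequal local warming widens the pooled distribution even if local variability is unchanged. With a labelled panel, heterogeneous loadings and common trends can be estimated by principal components (Bai, 2004). That method uses covariances between dates for the same unit. These are discarded when densities are formed, and they are never observed in repeated cross-sections.

The closest recovery results come from other fields. Planar tomography with unknown view angles (Basu and Bresler, 2000) and unlabelled principal component analysis (Yao, Peng and Tsakiris, 2021) establish uniqueness for generic objects by algebraic arguments. Panaretos (2009) studies independent random projection directions. Gross (2020) reconstructs a scenery on a torus from its values along a random path, and Assaad (2026) determines a polynomial from its joint moments at Gaussian vectors with freely varying correlations. Yor (1979) and Auerhan and L\'epingle (1981) describe the filtrations generated by quadratic Brownian martingales, and we take from them the idea of iterating quadratic covariations. Jacod, Lejay and Talay (2008) estimate the rank of an observed diffusion matrix, which here can be far smaller than the number of trends. To our knowledge, no earlier result characterizes when latent trends can be recovered from unlabelled cross-sections.

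We give such a characterization. The volatility of the cross-sectional moments depends on the position of the trends, as does the volatility of that volatility, and so on. Recovery is possible exactly when this hierarchy has full rank and the loading distribution is not symmetric about a hyperplane through the origin (Theorem~\ref{thm:main}). The result needs no genericity condition and no exogeneity of the transitory component. It covers cases in which no single cross-section comes close to determining the current value of the trends.

Three further results complete the analysis. The number of trends is always estimable (Theorem~\ref{thm:count}). For generic loadings, losing the labels does not change the order of the recovery error (Theorem~\ref{thm:rate}). The loading distribution is identified without further conditions if and only if there are at most three trends (Theorem~\ref{thm:law}).

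Section~\ref{sec:agg} introduces the model and shows what linear representations miss. Section~\ref{sec:frame} presents the characterization and the estimators. Section~\ref{sec:ex} treats leading examples and the loading distribution, and Section~\ref{sec:conc} closes. Formal statements and proofs are in the Supplement.

\section{Local trends and the cost of distributional aggregation}\label{sec:agg}

\subsection{The distribution-valued response}

Locations $i$ belong to a probability space, which may be finite or a continuum. The anomaly at location $i$ is
\begin{equation}\label{eq:model}
y_t(i)=b(i)'F_t+e_t(i),\qquad t=1,\ldots,T.
\end{equation}
Here $F_t\in\R^r$ is a vector of stochastic trends, $b(i)$ is a nonrandom vector of loadings, and $e_t(i)$ collects fixed effects and transitory variation. Let $\nu$ be the cross-sectional distribution of $b$ and $\mu_t$ that of $y_t$. The data are $\mu_1,\ldots,\mu_T$. We use them through the moments $M_{k,t}=\int y^k\,\mu_t(dy)$, whose long-run behavior is governed by the polynomials
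\begin{equation}
m_k(v)=\int (b'v)^k\,\nu(db),\qquad v\in\R^r,\quad k\ge1.
\end{equation}

\subsection{What linear representations miss}\label{sec:gauss}

Suppose that $\nu=N(a,\Sigma)$ with $\Sigma$ positive definite, and that across locations $e_t$ is $N(0,\sigma^2)$ and independent of $b$. Then
\begin{equation}
\mu_t=N(a'F_t,\sigma_t^2),\qquad \sigma_t^2=\sigma^2+F_t'\Sigma F_t .
\end{equation}
On a fixed anomaly window, the CLR transform is the centered version of $y\mapsto(a'F_t)y/\sigma_t^2-y^2/(2\sigma_t^2)$. It converges to zero in probability, so it has no stochastic trend. The quantile functions lie in a two-dimensional space whatever the value of $r$. Neither linear dimension measures the number of trends in \eqref{eq:model}. Yet Section~\ref{sec:ex} shows that, for almost every $(a,\Sigma)$, all $r$ trends can be recovered from these distributions.

\section{Statistical Framework}\label{sec:frame}

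\subsection{Model and assumption}

Write $\|\cdot\|_k$ for the cross-sectional $L^k$ norm. We normalize the long-run covariance of $\Delta F_t$ to the identity, which fixes $F_t$ and $b$ up to a common orthogonal transformation.

\begin{assumption}\label{as}
Model \eqref{eq:model} holds with $r\ge1$, and:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\int e^{c|b|}\,\nu(db)<\infty$ for some $c>0$, and $S=\int bb'\,\nu(db)$ is positive definite;
\item $\max_{t\le T}|F_t-B(t)|=O_p(T^{1/2-\eta})$ for a standard $r$-dimensional Brownian motion $B$ and some $\eta>0$;
\item $\sup_t\E\|e_t\|_k^4<\infty$ for every $k$.
\end{enumerate}
\end{assumption}

Positive definiteness of $S$ excludes only trends that affect no location. Part (ii) is a strong invariance principle with an unknown rate, and it permits serially dependent increments. Dependence of $e_t$ across locations, over time, and on $(b,F)$ is unrestricted.

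For polynomials $f$ and $g$, let $\Gamma(f,g)=\nabla f'\nabla g$. The quadratic covariation of $f(B)$ and $g(B)$ grows at rate $\Gamma(f,g)(B)$, so observing the first two processes reveals the third. We call $m_1,m_2,\ldots$, and all polynomials obtained from them by repeated use of $\Gamma$, the \emph{brackets} of $\nu$. They are indexed by formal expressions $w$ that do not depend on $\nu$ or $r$:
\[
f_k=m_k,\qquad f_{(w_1,w_2)}=\Gamma(f_{w_1},f_{w_2}).
\]
The depth of $k$ is zero, and the depth of $(w_1,w_2)$ is one more than the larger depth of $w_1$ and $w_2$. Define
\begin{equation}
H(v)=\operatorname{span}\{\nabla f_w(v):\text{all }w\},\qquad \rho=\max_v\dim H(v).
\end{equation}
The \emph{rank condition} is $\rho=r$. It resembles the observability condition of Hermann and Krener (1977), with covariations in place of derivatives along known vector fields. A \emph{mirror symmetry} of $\nu$ is a reflection $I-2uu'$, $|u|=1$, that preserves $\nu$.

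Call the trends \emph{recoverable} at $\nu$ if some statistics $\widehat F_t\in\R^r$ satisfy
\begin{equation}\label{eq:rec}
\inf_{A\in\R^{r\times r}}T^{-2}\sum_{t=1}^T|F_t-A\widehat F_t|^2\to_p0
\end{equation}
in every model that satisfies Assumption~\ref{as} with loading distribution $\nu$. Theorem~\ref{thm:main} in the Supplement, our main result, establishes that
\begin{equation}\label{eq:iff}
\text{the trends are recoverable}\iff \rho=r\text{ and }\nu\text{ has no mirror symmetry}.
\end{equation}

\subsection{The number of trends and between-cointegration}\label{sec:count}

Let $L=\sqrt{\log T}$, $\varepsilon=e^{-L}$, and $Z_k(s)=T^{-k/2}M_{k,\lceil Ts\rceil}$, with $Z_k(0)=0$. Any statistic that is undefined in a given sample is set to zero.

The number of trends is estimated from the second moment alone. Treat
\[
\widehat a_j=L^{-1}\int_\varepsilon^1\{Z_2(s)/s\}^j\,\frac{ds}{s},\qquad j\ge1,
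\]
as a moment sequence, and divide its $j$th cumulant by $2^{j-1}(j-1)!$ to obtain $\widehat\tau_j$. Let $\widehat\Theta_n=(\widehat\tau_{i+j})_{1\le i,j\le n}$, and let $\widehat\ell$ be the first $n\ge1$ with $\det\widehat\Theta_{n+1}<L^{-1/4}$. With $\widehat\tau=(\widehat\tau_1,\ldots,\widehat\tau_{\widehat\ell})'$, define $\widehat r$ as the integer nearest to $\widehat\tau'\widehat\Theta_{\widehat\ell}^{-1}\widehat\tau$. Theorem~\ref{thm:count} shows that $\widehat r$ is consistent for every $\nu$.

If a forcing vector $x_t$ is observed, the local counterpart of between-cointegration is that $F_t-Cx_t$ has no stochastic trend for some matrix $C$. Every location is then cointegrated with forcing. The mean cannot decide this question, because an omitted trend may warm some locations and cool others. Proposition~\ref{prop:forcing} shows that regressing $M_{2,t}$ on the quadratic monomials in $x_t$ decides it consistently.

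\subsection{Estimation of the latent trends}

\subsubsection{Computation of the general estimator}\label{sec:est}

A \emph{frame} at $v$ is a list $g=(g_1,\ldots,g_\rho)$ of brackets whose gradients at $v$ are linearly independent. Write
\[
J=[\nabla g_1,\ldots,\nabla g_\rho],\qquad G=J'J=(\Gamma(g_i,g_j))_{i,j},\qquad E=JG^{-1/2}.
\]
The matrix $J$ is unobserved. Nevertheless, Lemma~\ref{lem:slice} expresses every coefficient of the polynomial $z\mapsto m_k(v+E(v)z)$ in terms of bracket values at $v$. If $\rho=r$, then $E(v)$ is orthogonal, so the bracket values at one date determine both $\nu$ and the current position of the trends in some orthonormal coordinates. The estimator uses this fact in three steps.

\begin{description}[style=nextline,leftmargin=1em]
\item[Step 1: Estimating the brackets]
For $(w_1,w_2)$ of depth $j+1$, put $\delta=\delta_j=\varepsilon^{5^{-j}}$ and $N=\lceil\delta^{-1/2}\rceil$. Take the $N$ consecutive intervals $[(i-1)\delta,i\delta]\subset[0,1]$ nearest to $s$, write $\Delta_i$ for increments over them, and set
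\[
Z_{(w_1,w_2)}(s)=(N\delta)^{-1}\sum_i\Delta_iZ_{w_1}\,\Delta_iZ_{w_2}.
\]

\item[Step 2: Local reconstruction]
In a fixed enumeration of $\widehat r$-tuples of brackets, select the first whose estimated matrix $G$ at $s=1$ has determinant above $1/L$. Let $n=\lceil L\rceil$ and $s_j=j/n$ for $1\le j\le n$. At each $s_j$, insert the estimates $Z_w(s_j)$ into the formulas for the coefficients of $z\mapsto m_k(v+Ez)$ up to degree $k$. Let $\widehat p_{k,j}$ be the part of degree $k$, and let $-\widehat z_j$ minimize the quadratic obtained for $k=2$.

\item[Step 3: Aligning the local coordinates]
Find the largest $K\le T$ for which there are orthogonal matrices $O_1=I,O_2,\ldots,O_n$ with
\[
\max_{k\le K,\;j\le n}\|\widehat p_{k,j}\circ O_j-\widehat p_{k,1}\|\le n^{-1},\qquad
\max_{2\le j\le n}|O_j'\widehat z_j-O_{j-1}'\widehat z_{j-1}|\le n^{-1/3}.
\]
Here $\|\cdot\|$ is the $L^2$ norm on the unit sphere. For a measurable choice of such matrices, set $\widehat F_t=\sqrt T\,O_j'\widehat z_j$ with $j=\lceil nt/T\rceil$.
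\end{description}

This estimator uses no knowledge of $r$, $\nu$, or $\eta$. It is consistent, uniformly over dates, whenever the right side of \eqref{eq:iff} holds.

\subsubsection{Estimation under generic loadings}\label{sec:generic}

For most loading distributions a least-squares fit gives a much stronger guarantee. Take $K=2r$, using $\widehat r$ if $r$ is unknown, and let $R_t=M_{2,t}^{1/2}$ and $Y_t=(M_{k,t}/R_t^k)_{k\le K}$. Minimize
\begin{equation}\label{eq:ls}
\|p\|^2+\frac1T\sum_{t=1}^TR_t^2\min\{1,|Y_t-p(\theta_t)|^2\}
\end{equation}
over unit vectors $\theta_t$ and maps $p=(p_1,\ldots,p_K)$, where $p_k$ is a homogeneous polynomial of degree $k$ and $p_2(v)=|v|^2$. Denote a minimizer by $(\widetilde p,\widetilde\theta_1,\ldots,\widetilde\theta_T)$ and put $\widetilde F_t=R_t\widetilde\theta_t$.

Theorem~\ref{thm:rate} shows that the mean squared error of $\widetilde F_t$ is $O_p(1)$, up to a linear transformation, unless the first $2r$ moments of $\nu$ lie in a proper algebraic set. Even the labelled panel does not allow a smaller order under Assumption~\ref{as}.

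\section{Analysis of Distributional Responses}\label{sec:ex}

\subsection{Which trends can be recovered}

\noindent\textbf{Finite populations.} Suppose $\nu$ has distinct atoms $b_1,\ldots,b_N$ with weights $\pi_i>0$, as for a temperature grid. Then $\nabla m_k(v)=k\sum_i\pi_i(b_i'v)^{k-1}b_i$. When the numbers $b_i'v$ are distinct, inverting a Vandermonde matrix shows that $H(v)$ contains every $b_i$. Hence $\rho=r$, and the trends are recoverable exactly when $\nu$ has no mirror symmetry.

\medskip\noindent\textbf{Gaussian loadings.} If $\nu=N(a,\Sigma)$, the trends are recoverable if and only if
\begin{equation}\label{eq:kalman}
a,\ \Sigma a,\ \ldots,\ \Sigma^{r-1}a\quad\text{span }\R^r.
\end{equation}
The span is unchanged when $\Sigma$ is replaced by $S=\Sigma+aa'$. Since $m_1(v)=a'v$ and $\Gamma(m_2,a'S^jv)=2a'S^{j+1}v$, each $S^ja$ lies in $H(v)$ and is fixed by every orthogonal symmetry of $\nu$. This proves sufficiency. If \eqref{eq:kalman} fails, the orthogonal complement of the span contains a unit eigenvector $u$ of $\Sigma$, and $I-2uu'$ is a mirror symmetry. Thus a time series of two-parameter distributions can reveal arbitrarily many trends.

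\medskip\noindent\textbf{At most three trends.} By Lemma~\ref{lem:low}, failure of the rank condition forces a mirror symmetry when $r\le3$. Absence of a mirror symmetry is then necessary and sufficient by itself.

\medskip\noindent\textbf{Four trends.} The rank condition cannot be dropped in general. In $\C^2=\R^4$, take two complex lines that are neither equal nor orthogonal. Let $\nu$ mix the uniform distributions on a centered circle in each line, with different radii. Multiplication by $e^{i\phi}$ preserves $\nu$, so $\rho<4$ by fact (F3) of the Supplement. A mirror symmetry would preserve both lines. Its normal would then lie in each line or in that line's orthogonal complement, which is impossible.

\subsection{The distribution of local sensitivities}

The loading distribution can be identified even if the paths are not. Theorem~\ref{thm:law} shows that the law of the data determines $\nu$, up to an orthogonal transformation, whenever $\rho=r$ or $r\le3$.

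The bound three is sharp. For each $r\ge4$ there are two smooth loading densities, not related by an orthogonal transformation, that generate exactly the same law of $(\mu_1,\ldots,\mu_T)$ for every $T$.

\section{The shape of warming and its sources: concluding remarks}\label{sec:conc}

When locations respond unequally to common trends, changes in the shape of their distribution carry information about those trends. Outside the exceptional cases characterized in \eqref{eq:iff}, this information determines the trend paths, including any that a forcing vector omits, and the joint distribution of local sensitivities.

The results have limits. The estimators of Sections~\ref{sec:count} and~\ref{sec:est} use very slow tuning sequences; they establish what is possible and are not proposed for samples of 175 years. The criterion \eqref{eq:ls} is nonconvex, and we derive no limiting distribution for its minimizer. When $\rho<r\le3$, we prove identification of $\nu$ but give no estimator. All results concern driftless integrated trends with constant loadings.

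\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Alexandrino, M. M. and Radeschi, M. (2015). Isometries between leaf spaces. \emph{Geometriae Dedicata} 174.
\item Assaad, O. J. (2026). Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475.
\item Auerhan, J. and L\'epingle, D. (1981). Les filtrations de certaines martingales du mouvement brownien dans $\R^n$, II. \emph{S\'eminaire de Probabilit\'es} XV.
\item Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. \emph{Journal of Econometrics} 122.
\item Basu, S. and Bresler, Y. (2000). Uniqueness of tomography with unknown view angles. \emph{IEEE Transactions on Image Processing} 9.
\item Beare, B. K. (2017). The Chang--Kim--Park model of cointegrated density-valued time series cannot accommodate a stochastic trend. \emph{Econ Journal Watch} 14.
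\item Beare, B. K., Seo, J. and Seo, W.-K. (2017). Cointegrated linear processes in Hilbert space. \emph{Journal of Time Series Analysis} 38.
\item Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8.
\item Chang, Y., Kaufmann, R. K., Kim, C. S., Miller, J. I., Park, J. Y. and Park, S. (2020). Evaluating trends in time series of distributions: A spatial fingerprint of human effects on climate. \emph{Journal of Econometrics} 214.
\item Chang, Y., Kim, C. S. and Park, J. Y. (2016). Nonstationarity in time series of state densities. \emph{Journal of Econometrics} 192.
\item Gross, R. (2020). Brownian motion can feel the shape of a drum. arXiv:2011.14153.
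\item Hermann, R. and Krener, A. J. (1977). Nonlinear controllability and observability. \emph{IEEE Transactions on Automatic Control} 22.
\item Jacod, J., Lejay, A. and Talay, D. (2008). Estimation of the Brownian dimension of a continuous It\^o process. \emph{Bernoulli} 14.
\item Mendes, R. A. E. and Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \emph{Geometric and Functional Analysis} 30.
\item Nam, K. and Seo, W.-K. (2026). Anthropogenic forcing, climate change, and the shape of warming: Statistical inference for distributional cointegration. arXiv:2609.16509.
\item Nielsen, M. \O., Seo, W.-K. and Seong, D. (2023). Inference on the dimension of the nonstationary subspace in functional time series. \emph{Econometric Theory} 39.
\item Panaretos, V. M. (2009). On random tomography with unobservable projection angles. \emph{Annals of Statistics} 37.
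\item Rains, E. M. (1997). High powers of random elements of compact Lie groups. \emph{Probability Theory and Related Fields} 107.
\item Rhines, A. and Huybers, P. (2013). Frequent summer temperature extremes reflect changes in the mean, not the variance. \emph{Proceedings of the National Academy of Sciences} 110.
\item Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
\item Yao, Y., Peng, L. and Tsakiris, M. C. (2021). Unlabeled principal component analysis and matrix completion. arXiv:2101.09446.
\item Yor, M. (1979). Les filtrations de certaines martingales du mouvement brownien dans $\R^n$. \emph{S\'eminaire de Probabilit\'es} XIII.
\end{list}}

\newpage
\appendix
\noindent{\LARGE\bf Supplementary Appendix}

\section{Mathematical preliminaries}

\subsection{Basic notation}

A \emph{form} is a homogeneous polynomial, and $\mathbb S$ is the unit sphere of $\R^r$. Put $W(s)=T^{-1/2}B(Ts)$, which is a standard Brownian motion for each $T$. H\"older's inequality gives, for cross-sectional variables $y$ and $z$,
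\begin{equation}\label{eq:holder}
\Big|\int y^k-\int z^k\Big|\le k\|y-z\|_k(\|y\|_k+\|z\|_k)^{k-1}.
\end{equation}
Assumption~\ref{as}(iii) implies $\max_{t\le T}\|e_t\|_k=O_p(T^{1/4})$. With part (ii) and the Brownian modulus of continuity, this yields
\begin{equation}\label{eq:approx}
\sup_{s\le1}|Z_k(s)-m_k(W(s))|=O_p(T^{-\min(\eta,1/4)})\qquad\text{for each }k.
\end{equation}

Call $v$ \emph{regular} if $\dim H(v)=\rho$, and let $\Sym(\nu)$ be the group of orthogonal matrices that preserve $\nu$. We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item Brackets are forms, so $H(\kappa v)=H(v)$ for $\kappa>0$. The regular set is open. Its complement lies in the zero set of a nonzero polynomial $\det G$ and is Lebesgue null.
\item We have $\Gamma(m_2,v'S^jv)=4v'S^{j+1}v$. By the Cayley--Hamilton theorem and the invertibility of $S$, $|v|^2$ is a linear combination of brackets. Hence $v\in H(v)$.
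\item By the exponential moment condition, $(m_k(v))_k$ determines the distribution of $b'v$. Thus $\Sym(\nu)=\{O:m_k\circ O=m_k\text{ for all }k\}$, a compact group that preserves every bracket. Any element $A$ of its Lie algebra satisfies $Av\perp H(v)$. If $\rho=r$, then $A=0$, so the group is finite.
\end{enumerate}

\subsection{What the brackets determine at one point}

\begin{lemma}\label{lem:slice}
Let $g$ be a frame at $v$ and let $f$ be a bracket. Each coefficient of $c\mapsto f(v+J(v)c)$, $c\in\R^\rho$, is a polynomial in $1/\det G(v)$ and finitely many bracket values at $v$. This polynomial depends only on the coefficient chosen and on the formal expressions defining $f$ and $g$, not on $\nu$, $r$, or $v$. Moreover, $J(v)c$ lies in the range of $J(v+tJ(v)c)$ for every real $t$ at which that matrix has rank $\rho$.
\end{lemma}

\begin{proof}
Near $v$ we have $\det G>0$, so $H$ is the range of $J$ by the maximality of $\rho$. Every bracket $h$ therefore satisfies $\nabla h=JG^{-1}(\Gamma(h,g_a))_{a\le\rho}$ there. Starting from $(x(0),c(0))=(v,c)$, solve locally
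\begin{equation}\label{eq:ode}
\dot x=J(x)c,\qquad \dot c=-\tfrac12G(x)^{-1}\Big(\sum_{i,j}c_ic_j\Gamma(G_{ij},g_a)(x)\Big)_{a\le\rho}.
\end{equation}
Each $G_{ij}$ is a bracket, so
\[
\ddot x=J\dot c+\sum_{i,j}c_ic_j\nabla^2g_i\nabla g_j=J\dot c+\tfrac12\sum_{i,j}c_ic_j\nabla G_{ij}=0.
\]
Hence $x(t)=v+tJ(v)c(0)$. Along this solution,
\begin{equation}\label{eq:ode2}
\frac{d}{dt}h(x)=\sum_ic_i\,\Gamma(h,g_i)(x)\qquad\text{for every bracket }h.
\end{equation}
By \eqref{eq:ode} and \eqref{eq:ode2}, differentiation maps polynomials in $c$, bracket values, and $1/\det G$ to polynomials of the same kind, by a purely formal rule. Apply this rule $l$ times to $f$, evaluate at $t=0$, and divide by $l!$. The result is the degree-$l$ part of $f(v+J(v)c)$, which proves the first two assertions.

By the first equation of \eqref{eq:ode}, the Gram determinant of $J(v)c(0)$ and the columns of $J(x(t))$ vanishes for small $t$. It is a polynomial in $t$ along the line, so it vanishes for all $t$. This proves the last assertion.
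\end{proof}

The matrix $E=J(v)G(v)^{-1/2}$ maps $\R^\rho$ isometrically onto $H(v)$. By (F2), $v=Ez_v$ with $z_v=E'v$. Taking $c=G(v)^{-1/2}z$ shows that the bracket values at $v$ determine
\begin{equation}\label{eq:slice}
z\mapsto m_k(v+Ez)=m_k(E(z+z_v)).
\end{equation}
They therefore determine $m_k\circ E$, which is the part of degree $k$. They also determine $z_v$, because $-z_v$ is the unique minimizer when $k=2$.

\subsection{Structure under rank deficiency}

Let $\mathcal B$ be the algebra of polynomials $f$ with $\nabla f(v)\in H(v)$ at every regular $v$. It contains the brackets and $|v|^2$, and by (F1) it is invariant under dilations.

It suffices to check the defining condition on a nonempty open set of regular points. Indeed, the Gram determinant of $\nabla f$ and any $\rho$ bracket gradients then vanishes on that set, and hence identically.

The next proof adapts the focal-point argument used for the mean curvature of singular Riemannian foliations (Alexandrino and Radeschi, 2015). Algebras closed under the Laplacian are studied by Mendes and Radeschi (2020). Here that closure has to be derived, since only $\Gamma$ enters the definition of a bracket.

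\begin{lemma}\label{lem:lap}
The algebra $\mathcal B$ is closed under the Laplacian $\Delta$.
\end{lemma}

\begin{proof}
Assume $\rho<r$, since otherwise $\mathcal B$ contains all polynomials. Take an open set $U$ on which a frame $g$ is a submersion with connected fibers, which we call leaves. The tangent space of the leaf through $x$ is $H(x)^\perp$. Every $f\in\mathcal B$ is constant on leaves, so $f=\varphi\circ g$ on $U$ for a smooth $\varphi$, and
\[
\Delta f=\sum_{i,j}\partial_{ij}\varphi(g)\,G_{ij}+\sum_i\partial_i\varphi(g)\,\Delta g_i.
\]
It is enough to show that each $\Delta g_i$ is constant on each leaf $\mathcal L$. Take $i=1$.

The trace of $\nabla^2g_1$ over $H(x)$ is $\sum_{a,b}(G^{-1})_{ab}\nabla g_a'\nabla^2g_1\nabla g_b$. It is constant on $\mathcal L$ because
\[
2\nabla g_a'\nabla^2g_1\nabla g_b=\Gamma(g_a,G_{1b})+\Gamma(g_b,G_{1a})-\Gamma(g_1,G_{ab}).
\]
It remains to treat $\tr A_1(x)$, where $A_1(x)$ is the compression of $\nabla^2g_1(x)$ to $H(x)^\perp$.

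Let $\iota$ be the first basis vector of $\R^\rho$ and put $\psi_t(x)=x+t\nabla g_1(x)$. Bracket values are constant on $\mathcal L$. By Lemma~\ref{lem:slice}, neither $\gamma(c)=g(x+J(x)c)$ nor $G(\psi_t(x))$ depends on $x\in\mathcal L$. The polynomial
\[
P(t)=\det G(\psi_t(x))\,\det D\gamma(t\iota)
\]
is thus the same for all $x\in\mathcal L$, and $P(0)=(\det G)^2>0$.

Suppose that $P(t)\ne0$ and that $u\in H(x)^\perp$ satisfies $u+tA_1(x)u=0$. We show that $u=0$. There is $d\in\R^\rho$ with
\[
u+t\nabla^2g_1(x)u+J(x)d=0.
\]
Differentiate $g(x+J(x)c)=\gamma(c)$ at $(x,t\iota)$ in the direction $(u,d)$. This gives $D\gamma(t\iota)d=0$, so $d=0$ and $D\psi_t(x)u=0$.

By the last assertion of Lemma~\ref{lem:slice}, $\nabla g_1(x)=J(\psi_t(x))c^*$ for some $c^*$. Multiplying by $J(\psi_t(x))'$ gives $c^*=G(\psi_t(x))^{-1}D\gamma(t\iota)\iota$, which does not depend on $x\in\mathcal L$. Hence
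\[
x=\psi_t(x)-tJ(\psi_t(x))c^*\qquad\text{for all }x\in\mathcal L.
\]
Differentiating in the direction $u$ gives $u=0$.

Every nonzero eigenvalue of $A_1(x)$ therefore equals $-1/t$ for a root $t$ of $P$. So $\tr A_1$ takes finitely many values on $\mathcal L$. It is continuous and $\mathcal L$ is connected, so it is constant.
\end{proof}

\begin{lemma}\label{lem:low}
If $\rho=1<r$, every $m_k$ is radial. If $\rho=2$ and $r=3$, every $m_k$ is invariant under rotations about a common axis. In both cases $\nu$ has a mirror symmetry.
\end{lemma}

\begin{proof}
In the first case (F2) gives $H(v)=\operatorname{span}(v)$ for $v\ne0$, so $m_k$ is constant on spheres.

In the second case a leaf $\mathcal L$ is a curve, and by (F2) it lies on a sphere centered at the origin. Let $\tau$ be its unit tangent and $\kappa\in H$ its curvature vector. Differentiating $\tau'\nabla g_i=0$ gives $\kappa'\nabla g_i=-A_i$, which is constant by the preceding proof. Since $G$ is constant on $\mathcal L$, so is $|\kappa|$. A spherical curve of constant curvature is a circular arc. Let $R_\phi$ denote the rotations about its axis, and fix $x\in\mathcal L$. The normal plane $H(x)$ contains the axis.

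For small $\phi$, the columns of $R_\phi^{-1}J(R_\phi x)$ and those of $J(x)$ are bases of $H(x)$ with the same Gram matrix. By Euler's identity they also have the same inner products with $x$. They differ by an isometry of the plane that fixes $x$, and by continuity in $\phi$ this is the identity. Thus $J(R_\phi x)=R_\phi J(x)$.

Lemma~\ref{lem:slice} now gives $m_k(R_\phi y)=m_k(y)$ for $y\in H(x)$ and small $\phi$. The points $R_\phi y$ cover an open set, so the polynomial $m_k$ is invariant under all $R_\phi$. In both cases a suitable reflection preserves every $m_k$, and (F3) applies.
\end{proof}

\section{Counting trends and assessing between-cointegration}

\begin{theorem}\label{thm:count}
Under Assumption~\ref{as}, $\mathbb P(\widehat r=r)\to1$.
\end{theorem}

\begin{proof}
By \eqref{eq:approx}, replacing $Z_2$ by $m_2(W)$ changes $\widehat a_j$ by $O_p(T^{-\min(\eta,1/4)}\varepsilon^{-j})=o_p(L^{-1/2})$. The process $\zeta(u)=e^{u/2}W(e^{-u})$ is stationary Gaussian with autocovariance $e^{-|u|/2}I$, so polynomials in $\zeta(u)$ have exponentially decaying autocovariances. Therefore
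\[
\widehat a_j=L^{-1}\int_0^L\{\zeta(u)'S\zeta(u)\}^j\,du+o_p(L^{-1/2})=\E\{\zeta(0)'S\zeta(0)\}^j+O_p(L^{-1/2}).
\]
The $j$th cumulant of $\zeta(0)'S\zeta(0)$ is $2^{j-1}(j-1)!\,\tau_j$ with $\tau_j=\tr S^j$. Hence $\widehat\tau_j=\tau_j+O_p(L^{-1/2})$.

Let $\lambda_1,\ldots,\lambda_\ell>0$ be the distinct eigenvalues of $S$, let $D$ be the diagonal matrix of their multiplicities, and let $\Lambda_n=(\lambda_a^i)_{1\le i\le n,\,a\le\ell}$. Then $\Theta_n=(\tau_{i+j})=\Lambda_nD\Lambda_n'$ is positive definite for $n\le\ell$ and singular for $n=\ell+1$. Thus $\mathbb P(\widehat\ell=\ell)\to1$. Finally, $\tau=(\tau_1,\ldots,\tau_\ell)'=\Lambda_\ell D\mathbf 1$, so $\tau'\Theta_\ell^{-1}\tau=\mathbf 1'D\mathbf 1=r$.
\end{proof}

The next result applies the moment method for random coefficients (Beran and Hall, 1992) to integrated regressors.

\begin{proposition}\label{prop:forcing}
Let Assumption~\ref{as} hold. Suppose that $T^{-1/2}(F_{\lceil Ts\rceil},x_{\lceil Ts\rceil})$ converges weakly to a joint Brownian motion $(W,X)$, where $X$ has nonsingular covariance. Let $\mathcal T$ be $T^{-3}$ times the residual sum of squares from regressing $M_{2,t}$ on the quadratic monomials in $x_t$.
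\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\sup_t\E|F_t-Cx_t|^4<\infty$ for some $C$, then $\mathcal T=O_p(T^{-1})$. Regressing $M_{k,t}$ on the monomials of degree $k$ estimates the $k$th moments of the local sensitivities $C'b$ with error $O_p(T^{-1/2})$.
\item If $W\ne CX$ for every matrix $C$, then $\mathcal T$ converges weakly to an almost surely positive limit.
\end{enumerate}
Thus rejecting between-cointegration when $\mathcal T>T^{-1/2}$ has both error probabilities tending to zero.
\end{proposition}

\begin{proof}
The values of $X$ at distinct positive times have a joint density. If there are $N$ monomials of a given degree, their values at $N$ fixed distinct times thus form an almost surely nonsingular matrix. In particular, the limiting Gram matrix of the normalized regressors is nonsingular.

In case (i), absorb $b'(F_t-Cx_t)$ into $e_t$. By \eqref{eq:holder}, $T^{-k-1}\sum_t\{M_{k,t}-m_k(Cx_t)\}^2=O_p(T^{-1})$, which gives both claims.

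In case (ii), $\mathcal T$ converges weakly to $\min_Q\int_0^1(W'SW-X'QX)^2\,ds$. If this is zero, then $W(1)'SW(1)=X(1)'QX(1)$, where $Q$ is determined by $X$ and by $W$ on $[0,1/2]$. Given these, $W(1)$ is Gaussian with nonzero covariance. Since $S$ is positive definite, $W(1)'SW(1)$ has no conditional atoms, and the event has probability zero.
\end{proof}

\section{Recovery of the latent trends}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\rho=r$ and $\nu$ has no mirror symmetry, there are random orthogonal matrices $Q_T$ such that the estimator of Section~\ref{sec:est} satisfies
\[
T^{-1/2}\max_{t\le T}|\widehat F_t-Q_TF_t|\to_p0,\qquad \|\widehat p_{k,1}-m_k\circ Q_T'\|\to_p0\quad\text{for every }k.
\]
\item If $\rho<r$ or $\nu$ has a mirror symmetry, no statistics $\widehat F_t\in\R^r$ satisfy \eqref{eq:rec} in the model with $F_t=B(t)$ and $e_t=0$, even when $\nu$ is known.
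\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Theorem~\ref{thm:count} we may assume $\widehat r=r$. We treat the three steps in turn.

\emph{Brackets.} We show by induction that, for $w$ of depth at most $j$,
\begin{equation}\label{eq:br}
\sup_{s\le1}|Z_w(s)-f_w(W(s))|=O_p(\delta_j).
\end{equation}
The case $j=0$ follows from \eqref{eq:approx}. Let $(w_1,w_2)$ have depth $j+1$ and put $\delta=\delta_j$. The window used at $s$ lies within distance $O(\delta^{1/2})$ of $s$. By the Brownian modulus of continuity, $W$ differs from $W(s)$ on this window by $O_p(\delta^{1/4}L^{1/2})$, and $|\Delta_iW|=O_p(\delta^{1/2}L^{1/2})$, uniformly in $s$ and $i$. The induction hypothesis then gives, uniformly,
\[
\Delta_iZ_{w_a}=\nabla f_{w_a}(W(s))'\Delta_iW+O_p(\delta^{3/4}L),\qquad a=1,2.
\]
There are at most $1/\delta$ windows. Bernstein's inequality and a union bound give
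\[
(N\delta)^{-1}\sum_i\Delta_iW\Delta_iW'=I+O_p(\delta^{1/4}L^{1/2})
\]
uniformly over them. The error in $Z_{(w_1,w_2)}$ is therefore $O_p(\delta^{1/4}L^{3/2})=O_p(\delta^{1/5})$. Since $\delta^{1/5}=\delta_{j+1}$, this proves \eqref{eq:br}.

\emph{Local reconstruction.} Let $g$ be the first $r$-tuple with $\det G\not\equiv0$. The finitely many earlier tuples have estimated determinants $o_p(1/L)$ by \eqref{eq:br}, whereas $\det G(W(1))>0$ almost surely for $g$. So $g$ is selected with probability tending to one.

The polynomial $\det G$ is a form. If its degree is $d\ge1$, the inequality of Carbery and Wright (2001) gives $\mathbb P\{\det G(W(1))\le x\}\le Cx^{1/d}$ for $x>0$. Put $v_j=W(s_j)$. Scaling and a union bound show that, for some constant $C_1$, we have $\min_j\det G(v_j)\ge n^{-C_1}$ with probability tending to one. This is trivial if $d=0$.

Put $E_j=E(v_j)$ and $z_j=E_j'v_j$. For fixed $k$, the formulas behind \eqref{eq:slice} involve finitely many brackets. Near the true values their Lipschitz constants are $O_p(n^{C_2})$ for some $C_2$, uniformly in $j$. The errors in \eqref{eq:br} are exponentially small in $n$. Hence
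\begin{equation}\label{eq:loc}
\max_j\big\{\|\widehat p_{k,j}-m_k\circ E_j\|+|\widehat z_j-z_j|\big\}=o_p(n^{-1})\qquad\text{for each }k.
\end{equation}

\emph{Alignment.} For $O_j=E_j'E_1$ we have $m_k\circ E_j\circ O_j=m_k\circ E_1$ and $O_j'z_j=E_1'v_j$. By \eqref{eq:loc} and the modulus of continuity, these matrices satisfy the constraints for any fixed $K$ with probability tending to one. The selected $K$ therefore diverges in probability.

For the selected matrices put $A_j=E_1O_j'E_j'$. The first constraint and \eqref{eq:loc} give $\max_j\|m_k\circ A_j-m_k\|\to_p0$ for every $k$. By (F3) and compactness of the orthogonal group, there are $\gamma_j\in\Sym(\nu)$ with $\max_j|A_j-\gamma_j|\to_p0$. Thus
\[
E_1O_j'\widehat z_j=\gamma_jv_j+o_p(1)\quad\text{uniformly in }j,
\]
and the second constraint yields $\max_j|(\gamma_j-\gamma_{j-1})v_j|\to_p0$.

The group $\Sym(\nu)$ is finite and contains no reflection. Each of its elements other than $I$ thus has a fixed subspace of codimension at least two, which $W$ almost surely avoids at all positive times. For every $a>0$,
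\[
\min_{\gamma\in\Sym(\nu)\setminus\{I\}}\ \min_{a\le s\le1}|\gamma W(s)-W(s)|>0\quad\text{almost surely},
\]
and the law of this minimum does not depend on $T$. With probability tending to one, it follows that $\gamma_j=\gamma_n$ whenever $s_j\ge a$. For $s_j<a$, we have $|(\gamma_j-\gamma_n)v_j|\le2\sup_{s\le a}|W(s)|$.

Letting $a\downarrow0$ and using Assumption~\ref{as}(ii) proves the first claim with $Q_T=E_1'\gamma_n$. The second follows from \eqref{eq:loc}, since $m_k\circ Q_T'=m_k\circ E_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Realize the models for all $T$ with one Brownian motion $W$ by setting $F_t=\sqrt T\,W(t/T)$. By (F3), the data are measurable with respect to
\[
\mathcal G=\sigma\{m_k(W(s)):k\ge1,\ s\le1\}.
\]
Suppose that \eqref{eq:rec} holds. We first show that $\xi=W(1/2)'W(1)$ is $\mathcal G$-measurable, up to a null set.

Let $W^*$ be a conditionally independent copy of $W$ given $\mathcal G$. The coordinates of $s\mapsto\widehat F_{\lceil Ts\rceil}$ span a $\mathcal G$-measurable subspace of $L^2[0,1]$ of dimension at most $r$. The distance from each coordinate of $W$ to this subspace tends to zero in probability, and so the same is true for $W^*$. The $2r$ coordinates of $(W,W^*)$ therefore span at most $r$ dimensions almost surely.

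The coordinates of $W$ are linearly independent, so $W^*=AW$ for a random matrix $A$. Comparing dyadic quadratic variations gives $AA'=I$. Thus $\xi$ takes the same value for $W$ and $W^*$, and its conditional variance given $\mathcal G$ is zero. We now contradict this in each of the two cases.

\emph{Mirror symmetry.} Suppose that $I-2uu'$ preserves $\nu$, and let $\tau$ be the first zero of $u'W$ after time $1/2$. Reflecting $W$ after $\tau$ gives a Brownian motion with the same paths $m_k(W)$. A $\mathcal G$-measurable variable is almost surely unchanged by this operation. On the event $\{\tau<1\}$, however, $\xi$ changes by $-2\{u'W(1/2)\}\{u'W(1)\}$, which is almost surely nonzero. This event has positive probability.

\emph{Rank deficiency.} Let $\mathcal C$ consist of the constants and the functions $f(v)e^{-\lambda|v|^2}$ with $f\in\mathcal B$ and $\lambda>0$. These functions and their gradients are bounded, the class is closed under products, and the gradients lie in $H(v)$ at regular points.

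Let $P_s$ be the heat semigroup. For $f\in\mathcal B$, the finite sum $P_sf=\sum_j(s/2)^j\Delta^jf/j!$ belongs to $\mathcal B$ by Lemma~\ref{lem:lap}. Completing the square gives, with $\kappa=(1+2\lambda s)^{-1}$,
\[
P_s(fe^{-\lambda|\cdot|^2})(v)=\kappa^{r/2}e^{-\lambda\kappa|v|^2}(P_{s\kappa}f)(\kappa v).
\]
Hence $P_s$ preserves $\mathcal C$.

Consider $\Phi=\prod_{j\le l}\varphi_j(W(s_j))$ with $\varphi_j\in\mathcal C$ and $0=s_0<s_1<\cdots<s_l\le1$. For $s\in(s_{j-1},s_j)$, the Markov property gives
\[
\E\{\Phi\mid W(u),\,u\le s\}=\Big\{\prod_{i<j}\varphi_i(W(s_i))\Big\}(P_{s_j-s}h_j)(W(s))
\]
for some $h_j\in\mathcal C$. By It\^o's formula and (F1), $\Phi=\E\Phi+\int_0^1\vartheta_s'\,dW(s)$, where $\vartheta_s\in H(W(s))$ for almost every $(s,\omega)$.

Let $\Pi(v)$ be the orthogonal projection onto $H(v)^\perp$, and define
\[
\mathcal N=\int_{1/2}^1\{\Pi(W(s))W(1/2)\}'\,dW(s).
\]
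The It\^o isometry gives $\E[\Phi\mathcal N]=0$. The variables $\Phi$ form a bounded multiplicative class that generates a $\sigma$-field containing $\mathcal G$. By the functional monotone class theorem, $\E[\mathcal N\mid\mathcal G]=0$, and so $\E[\xi\mathcal N]=0$.

On the other hand, $\xi=|W(1/2)|^2+\int_{1/2}^1W(1/2)'\,dW(s)$, so
\[
\E[\xi\mathcal N]=\int_{1/2}^1\E|\Pi(W(s))W(1/2)|^2\,ds.
\]
This is strictly positive. Indeed, $\rho<r$ implies $\Pi\ne0$ everywhere, and for $s>1/2$ the conditional law of $W(1/2)$ given $W(s)$ is a nondegenerate Gaussian. The contradiction completes the proof.
\end{proof}

\section{Recovery under generic loadings}

Fitting polynomials to the moments of unlabelled projections follows Basu and Bresler (2000) and Yao, Peng and Tsakiris (2021). The theorem below adds a stability bound in every dimension, for noisy observations along an integrated path.

\begin{theorem}\label{thm:rate}
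Let Assumption~\ref{as} hold and let $K=2r$. Suppose that
\begin{equation}\label{eq:emb}
m=(m_1,\ldots,m_K):\C^r\to\C^K\text{ is injective, and }Dm(v)\text{ has rank }r\text{ for }v\ne0.
\end{equation}
Then there are random orthogonal matrices $O_T$ such that the minimizer of \eqref{eq:ls} satisfies
\[
\frac1T\sum_{t=1}^T|\widetilde F_t-O_TS^{1/2}F_t|^2=O_p(1),\qquad \|\widetilde p\circ O_T-m\circ S^{-1/2}\|=O_p(T^{-1/2}).
\]
Condition \eqref{eq:emb} holds whenever the coefficients of $m$ lie outside a proper algebraic set. No estimator $\widehat F_t\in\R^r$, even one based on the labelled panel, achieves $\inf_AT^{-1}\sum_t|F_t-A\widehat F_t|^2\to_p0$ in all models that satisfy Assumption~\ref{as} with a given $\nu$.
\end{theorem}

\begin{proof}
\emph{Genericity.} Outside a proper algebraic set, no $r$ of the forms $m_k$ have a common nonzero complex root. Let $v\ne0$ and $\zeta\ne1$. Then $\zeta^k\ne1$ for at least $r$ values of $k\le2r$, so $m(\zeta v)\ne m(v)$. Also $Dm(v)v=(km_k(v))_k\ne0$.

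For linearly independent $u$ and $v$, each of the equations $m(u)=m(v)$ and $Dm(v)u=0$ imposes $2r$ independent linear conditions on the coefficients. Up to a common scalar, such pairs form a variety of dimension $2r-1$. The coefficients for which either equation has a solution therefore lie in a proper complex algebraic set, whose real points form a proper real algebraic set.

\emph{Uniqueness.} Put $\bar m=m\circ S^{-1/2}$, which satisfies \eqref{eq:emb} and has $\bar m_2(v)=|v|^2$. Call a finite measure $\lambda$ on $\mathbb S$ \emph{rich} if no nonzero form vanishes on its support. For $p$ admissible in \eqref{eq:ls}, set
\[
D(p,\lambda)=\int\dist^2(\bar m(\theta),p(\mathbb S))\,\lambda(d\theta).
\]
Suppose that $\lambda$ is rich and $D(p,\lambda)=0$. We claim that $p=\bar m\circ O$ for an orthogonal $O$.

The Zariski closures $X$ of $\bar m(\C^r)$ and $X_p$ of $p(\C^r)$ are irreducible and are defined by weighted homogeneous polynomials. If such a polynomial vanishes on $X_p$, its composition with $\bar m$ is a form vanishing on the support of $\lambda$, and so is zero. Thus $X\subset X_p$. Since $\dim X=r\ge\dim X_p$, the two sets are equal.

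The map $\bar m$ is proper, because it is weighted homogeneous and vanishes only at zero. Its image is closed and constructible, so it equals $X$. Hence $\bar m$ is a homeomorphism onto $X$ and a holomorphic embedding away from zero. The map $\varphi=\bar m^{-1}\circ p$ is continuous on $\C^r$ and holomorphic outside $p^{-1}(0)$, so it is entire by Riemann's extension theorem. It satisfies $\varphi(\zeta v)=\zeta\varphi(v)$ and is therefore linear. It commutes with conjugation, and $p_2=\bar m_2$, so it is real and orthogonal.

\emph{Stability.} Let $\lambda_j$ converge weakly to a rich $\lambda$, let $p_j$ be bounded, and suppose that $D(p_j,\lambda_j)\to0$. We claim that, for some $C<\infty$ and all large $j$,
\begin{equation}\label{eq:stab}
\min_O\|p_j\circ O-\bar m\|^2\le C\,D(p_j,\lambda_j).
\end{equation}
Let $q_j=p_j\circ O_j-\bar m$ attain the minimum. Applying uniqueness to limit points of $p_j$ gives $q_j\to0$. The second component of $q_j$ is zero. By rotation invariance of the norm and the first-order condition, $q_j$ is orthogonal to
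\[
\mathcal A=\{v\mapsto D\bar m(v)Av:A'=-A\}.
\]

Let $N_\theta$ project onto the normal space of $\bar m(\mathbb S)$ at $\bar m(\theta)$. The map $\bar m$ is bi-Lipschitz on $\mathbb S$. Hence the point of $(\bar m+q)(\mathbb S)$ nearest to $\bar m(\theta)$ has its parameter within $C\|q\|$ of $\theta$. A Taylor expansion gives
\begin{equation}\label{eq:normal}
\dist(\bar m(\theta),(\bar m+q)(\mathbb S))\ge|N_\theta q(\theta)|-C\|q\|^2.
\end{equation}

Suppose that the second component of $q$ is zero and that $\int|N_\theta q(\theta)|^2\,d\lambda=0$. The minors of order $r+1$ of $[D\bar m(v),q(v)]$ are forms that vanish on the support of $\lambda$, so they vanish identically. Thus $q(v)=D\bar m(v)\varphi(v)$, where $\varphi$ is holomorphic on $\C^r\setminus\{0\}$ and homogeneous of degree one. As before, $\varphi$ is real and linear. The second component gives $v'\varphi(v)=0$, so $q\in\mathcal A$.

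The quadratic form $\int|N_\theta q(\theta)|^2\,d\lambda$ is therefore positive definite on the finite-dimensional space of those $q$ that are orthogonal to $\mathcal A$ and have zero second component. By weak convergence this holds uniformly for $\lambda_j$ with $j$ large. Then \eqref{eq:normal} gives $D(p_j,\lambda_j)^{1/2}\ge c\|q_j\|-C\|q_j\|^2$, which proves \eqref{eq:stab}.

\emph{The rate.} Put $\bar F_t=S^{1/2}F_t$, $\theta_t^0=\bar F_t/|\bar F_t|$ (any unit vector if $\bar F_t=0$), and $d_t=\|e_t\|_K$. Then
\[
|R_t-|\bar F_t||\le d_t,\qquad \|y_t-R_t\,b'S^{-1/2}\theta^0_t\|_K\le Cd_t.
\]
It follows that $R_t\min\{1,|Y_t-\bar m(\theta_t^0)|\}\le Cd_t$, by \eqref{eq:holder} when $d_t\le R_t$ and trivially otherwise. The minimum of \eqref{eq:ls} is thus $O_p(1)$, and so is $\|\widetilde p\|$. The triangle inequality for the metric $\min\{1,|\cdot|\}$ and the bound on $\|\widetilde p\|$ give
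\begin{equation}\label{eq:fit}
T^{-1}\sum_tR_t^2\,|\widetilde p(\widetilde\theta_t)-\bar m(\theta_t^0)|^2=O_p(1).
\end{equation}

Let $\lambda_T$ put mass $R_t^2/T^2$ at each $\theta_t^0$. By \eqref{eq:fit}, $TD(\widetilde p,\lambda_T)=O_p(1)$. With $\bar W=S^{1/2}W$, the measure $\lambda_T$ converges in distribution to the image of $|\bar W(s)|^2ds$ under $s\mapsto\bar W(s)/|\bar W(s)|$. This limit is almost surely rich, by the monomial argument in the proof of Proposition~\ref{prop:forcing}.

The triples $(\lambda_T,\widetilde p,TD(\widetilde p,\lambda_T))$ are tight. Apply \eqref{eq:stab} to an almost surely convergent representation of any weakly convergent subsequence. This shows that $q=\widetilde p\circ O_T-\bar m$ is $O_p(T^{-1/2})$ for the minimizing $O_T$. Finally,
\[
|O_T'\widetilde\theta_t-\theta_t^0|\le C\big\{|\widetilde p(\widetilde\theta_t)-\bar m(\theta_t^0)|+\|q\|\big\}.
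\]
Combining this with \eqref{eq:fit}, $T^{-1}\sum_tR_t^2=O_p(T)$, and $|R_t-|\bar F_t||\le d_t$ proves the stated rate.

\emph{Optimality.} Let $F_t=B(t)$ and let $\xi_t$ be independent standard normal vectors, independent of $B$. The specifications $(F_t,0)$ and $(F_t+\xi_t,-b'\xi_t)$ for the trends and errors satisfy Assumption~\ref{as} and give the same panel. The smallest eigenvalue of the sample second-moment matrix of the $2r$ series $(F_t,\xi_t)$ tends to one in probability. No $r$-dimensional series can therefore approximate both specifications with vanishing mean squared error.
\end{proof}

\section{Identification of the loading distribution}

\begin{theorem}\label{thm:law}
Suppose that two models satisfying Assumption~\ref{as}, with loading distributions $\nu$ and $\widetilde\nu$, give the same law to $(\mu_1,\ldots,\mu_T)$ for every $T$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
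\item They have the same $r$ and the same $\rho$. If $\rho=r$ or $r\le3$, then $\widetilde\nu$ is an orthogonal image of $\nu$.
\item For every $r\ge4$ there are two such models in which $\nu$ and $\widetilde\nu$ have smooth positive densities and are not orthogonal images of each other.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
The dimensions agree by Theorem~\ref{thm:count}. The bound \eqref{eq:br} uses only Assumption~\ref{as}, so the sequences $(f_w(W(1)))_w$ and $(\widetilde f_w(\widetilde W(1)))_w$ have the same law. The same tuples therefore have $\det G\not\equiv0$ in both models, and the ranks agree.

Couple $W(1)$ and $\widetilde W(1)$ so that the two sequences coincide almost surely. Both points are almost surely regular, and \eqref{eq:slice} gives
\begin{equation}\label{eq:same}
m_k\circ E=\widetilde m_k\circ\widetilde E\qquad\text{for all }k,
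\end{equation}
where $E$ and $\widetilde E$ are isometries onto $H(W(1))$ and $\widetilde H(\widetilde W(1))$. If $\rho=r$, the claim follows from (F3). If $\rho=1<r$, all the polynomials are radial by Lemma~\ref{lem:low}, and \eqref{eq:same} shows that they agree.

The remaining case is $r=3$, $\rho=2$. By Lemma~\ref{lem:low}, after a rotation both distributions are symmetric about the same axis. In a plane containing this axis, write $m_k(v)=|v|^kh_k(\theta)$, where $\theta$ is the signed angle from the axis. The sequence $h=(h_k)$ is even, $2\pi$-periodic, and nonconstant. Let $2\pi/n$ be its least period, and define $\widetilde h$ in the same way as $h$.

At a regular point, $H(v)$ is the plane through $v$ and the axis. So \eqref{eq:same} and evenness give $\widetilde h=h(\cdot+c)$ for some $c$. Since $\widetilde h$ is even, $2c$ is a period of $h$. Thus either $\widetilde h=h$ or $\widetilde h=h(\cdot+\pi/n)$. If $n$ is odd, the second possibility reads $\widetilde h=h(\cdot+\pi)$, and $\widetilde\nu$ is the image of $\nu$ under $-I$. It remains to exclude $\widetilde h=h(\cdot+\pi/n)$ for even $n$.

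Let $\alpha(\theta)=\dist(\theta,(2\pi/n)\mathbb Z)$. Two regular points with the same $\nu$-bracket values have the same value of $\alpha$. Indeed, by \eqref{eq:slice} there is an isometry between their planes that preserves every $m_k$ and maps one point to the other. It has the form $\theta\mapsto\pm\theta+c$ with $c$ a period of $h$.

Brackets of axially symmetric functions can be computed within a plane through the axis. The $\widetilde\nu$-brackets at angle $\theta$ thus equal the $\nu$-brackets at angle $\theta+\pi/n$ and the same radius. Let $\Theta$ and $\widetilde\Theta$ be the polar angles of the coupled points. Then, almost surely,
\[
\alpha(\Theta)=\alpha(\widetilde\Theta+\pi/n)=\pi/n-\alpha(\widetilde\Theta).
\]
Both angles have density $\frac12\sin\theta$ on $(0,\pi)$, so the law of $\alpha(\Theta)$ must be symmetric on $[0,\pi/n]$. For even $n$, however, its density at $a$ is
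\[
\sum_{j=0}^{n/2-1}\sin(a+2\pi j/n)=\frac{\cos(\pi/n-a)}{\sin(\pi/n)},
\]
which is strictly increasing on that interval. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
For $v=(x,y)\in\R\times\R^3$, define
\[
q(v)=x^4-6x^2|y|^2+|y|^4=\operatorname{Re}(x+i|y|)^4.
\]
Let $\phi_a$ be the $N(0,aI_4)$ density. For small $c>0$, the functions $\phi_1\pm c\,q(\nabla)\phi_{1/2}$ are positive probability densities with Gaussian tails. Denote the distributions by $\nu_\pm$. Their characteristic functions are
\[
e^{-|v|^2/2}\pm c\,q(v)e^{-|v|^2/4},
\]
so both have $S=I$.

An orthogonal map between $\nu_+$ and $\nu_-$ would send $q$ to $-q$. On the unit sphere $q=\cos4\theta$, where $\theta$ is the angle from the first axis. The set of maximizers has isolated points and the set of minimizers has none, so no such map exists.

Take $F_t=B(t)$ and $e_t=0$. Under $\nu_\pm$, the distribution $\mu_t$ is one and the same function of $(|B(t)|^2,\pm q(B(t)))$. It suffices to prove that
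\begin{equation}\label{eq:flip}
(|B|^2,q(B))\ \text{ and }\ (|B|^2,-q(B))\ \text{ have the same law as processes.}
\end{equation}
At a single date, this follows from the result of Rains (1997) on powers of a uniform element of $SU(2)$. We need it jointly over dates.

Fix $0<t_1<\cdots<t_l$ and a bounded measurable function $\Psi$. For $z\in\C^l$, put
\[
\Phi(z)=\Psi\big((|z_j|^2,\operatorname{Re}z_j^4)_{j\le l}\big).
\]
The norm of the last three coordinates of $B$ is a three-dimensional Bessel process. With $p_t$ the $N(0,t)$ density, its joint density at $a_1,\ldots,a_l>0$ is
\[
\frac{2a_1a_l}{t_1}\,p_{t_1}(a_1)\prod_{j<l}\big\{p_{t_{j+1}-t_j}(a_{j+1}-a_j)-p_{t_{j+1}-t_j}(a_{j+1}+a_j)\big\}.
\]
The function $\Phi$ is even in each $\operatorname{Im}z_j$. Let $\zeta_j$ be the value at time $t_j$ of a standard planar Brownian motion. Summing over the signs of the $\operatorname{Im}\zeta_j$ shows that
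\[
\E\,\Psi\big((|B(t_j)|^2,q(B(t_j)))_{j\le l}\big)=t_1^{-1}\E\big[\Phi(\zeta)\operatorname{Im}\zeta_1\operatorname{Im}\zeta_l\big].
\]

Both $\Phi$ and the law of $\zeta$ are invariant under $\zeta\mapsto i\zeta$. We may therefore replace the imaginary parts on the right by real parts. Averaging the two expressions gives
\[
(2t_1)^{-1}\E\big[\Phi(\zeta)\operatorname{Re}(\zeta_1\bar\zeta_l)\big].
\]
The rotation $\zeta\mapsto e^{i\pi/4}\zeta$ preserves the law of $\zeta$ and the weight $\operatorname{Re}(\zeta_1\bar\zeta_l)$, and it changes the sign of every $\operatorname{Re}\zeta_j^4$. This proves \eqref{eq:flip}.

For $r>4$, take the products of $\nu_\pm$ with $N(0,2I_{r-4})$. The additional trends are independent of the first four, so the laws of the data still agree. An orthogonal map between the two products would commute with $S=\operatorname{diag}(I_4,2I_{r-4})$. It would then restrict to an orthogonal map between $\nu_+$ and $\nu_-$, which does not exist.
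\end{proof}

\end{document}
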